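# ON THE CRITICAL PENALTY FOR SELECTING MARKOV RANDOM FIELD TEXTURE MODELS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A pair-potential is selected from one $n\times n$ image by penalized pseudo-likelihood, the interacting displacements being sought anywhere within a range $n^{\gamma+o(1)}$, $0\le\gamma\le1$. A sufficiently large logarithmic penalty per parameter is shown to be strongly consistent for every Gibbs random field. In each pure phase the critical constant in the penalty is determined, with no assumption on the rate of decay of correlations. In particular, for the two-dimensional Ising model at any temperature, BIC is strongly consistent below a critical value of $\gamma$ and fails almost surely above it.

*Key words and phrases.* Gibbs random fields, model selection, pseudo-likelihood, BIC, strong consistency, phase transition, conditional centering.

## 1. INTRODUCTION

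Gibbs random fields (GRFs) with pair-potentials are standard models for textures [cf. Geman and Graffigne (1986)]. Such a model is specified by listing the displacements at which two pixels interact. For natural textures the list often mixes short and long displacements, and it is found by searching a large window [cf. Gimel'farb (1996)]. One would therefore like to know how far the search may extend, and what each displacement should be charged.

Ji and Seymour, in a manuscript referred to below as [JS] [see also Ji and Seymour (1996)], combined the pseudo-likelihood of Besag (1975) with the BIC of Schwarz (1978). Their main result, Theorem 4.1 of [JS], is that for a fixed finite list of pair-potentials the probability of a correct choice tends to one, whether or not there is a phase transition. They expected strong consistency to fail, and they raised the problem of a growing range.

The closest later work on a single lattice sample of $N$ pixels is Csiszár and Talata (2006). They obtained strongly consistent estimates of the neighborhood of a general Markov random field. Their penalty is exponential in the size of the neighborhood, and in the plane their search radius is $o((\log N)^{1/4})$. Polynomially many candidate variables, with a penalty linear in the dimension, were treated for independent observations by Chen and Chen (2008), and for independent replicates of an Ising model by Barber and Drton (2015). Dagan, Daskalakis, Dikkala and Kandiros (2021) bounded the estimation error for sparse Ising interactions from one sample. These results give sufficient conditions or rates. They do not locate the point at which selection from one dependent sample breaks down.

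We locate that point for the criterion of [JS]. Let $N=n^2$, let the search range be $n^{\gamma+o(1)}$, and charge $c\log N$ per parameter. A candidate may contain as many as $o(n/\sqrt{\log n})$ couplings, which is no restriction when $\gamma<1/2$. We prove the following.

- For every GRF, stationary or not, selection is strongly consistent once $c$ exceeds a constant multiple of $\gamma$. Thus BIC ($c=1/2$) is strongly consistent over a polynomially growing range.
- In every pure phase $\mu$ there is an explicit constant $\kappa(\mu)$ such that selection is strongly consistent if $c>\gamma\kappa(\mu)$, and almost surely wrong for all large $n$ if $c<\gamma\kappa(\mu)$.

The first statement contains the theorem of [JS]. The second is the main contribution. It requires neither uniqueness of the GRF nor summable correlations, so it applies to the Ising model at and below the critical temperature.

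Several ideas in the proofs are borrowed. Conditional centering replaces mixing in the central limit theorems of Comets and Janžura (1998) and Deb (2025), and in the concentration inequalities of Chatterjee (2007). Lemma 3.1 combines it with Gaussian interpolation of a smoothed maximum, as in Chatterjee (2005) and Chernozhukov, Chetverikov and Kato (2013). Bounding the curvature of the pseudo-likelihood by conditioning goes back to Geman and Graffigne (1986), and is used in [JS] and Dagan et al. (2021). Here it is done on large blocks, so that no constant is lost.

Section 2 sets up the selection problem and defines $\kappa$. Section 3 contains the estimates that hold for every GRF. The main theorem is stated and proved in Section 4, where it is also applied to Ising models. Section 5 lists what remains open.

## 2. GRFs AND MODEL SELECTION WITH A GROWING RANGE

### 2.1. Pair-potentials and pure phases.

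Let $S$ be a finite set of grey levels. Let $o$ be the origin of $\mathbb Z^2$, and put $\|v\|=|v_1|+|v_2|$. A vector $U_1\in\mathbb R^S$ and a symmetric $S\times S$ matrix $U_2$ are given. Write $\delta_s$ for the unit vectors of $\mathbb R^S$, and $\Pi$ for the orthogonal projection onto the vectors with zero sum. For a nonnegative definite matrix $M$ put $|y|_M^2=y^\top My$.

Let $V$ be the set of lexicographically positive elements of $\mathbb Z^2$, and let $V(R)=\{o\}\cup\{v\in V:\|v\|\le R\}$. A parameter $\theta$ is a finitely supported real function on $\{o\}\cup V$. Here $\theta_o$ is the external field and $\theta_v=\theta_{-v}$ is the coupling at displacement $\pm v$. For any finitely supported array, $|\cdot|_1$ and $|\cdot|_2$ are the usual norms and $|\cdot|_0$ is the size of the support. For a configuration $x$ put $y_j=U_2\delta_{x_j}$. The local characteristics are

$$p_i^\theta(s)=\frac{\exp g_i^\theta(s)}{\sum_{s'}\exp g_i^\theta(s')},\qquad g_i^\theta=\theta_oU_1+\sum_{v\in V}\theta_v(y_{i+v}+y_{i-v}).\tag{2.1}$$

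Fix the true parameter $\theta^*$, supported in $V(r)$ for some unknown $r\ge1$. For finite $B$, let $E_B$ integrate the spins in $B$ against the finite-volume Gibbs distribution of $\theta^*$, the other spins being held fixed. Write $E_i=E_{\{i\}}$. A *GRF* is a law of $X=(X_i)$ under which each $E_B$ is the conditional expectation given the spins outside $B$. Put

$$p_i=p_i^{\theta^*},\qquad e_i=\delta_{x_i}-p_i,\qquad G_i=E_i(e_ie_i^\top).$$

Then $E_ie_i=0$. Also $G_i\ge p_*\Pi$, where $p_*>0$ is the least value of the local characteristics.

A function is *local* if it depends on finitely many spins, and $f_i$ denotes the translate of $f$ by $i$. Let $\Lambda_n=(-n/2,n/2]^2\cap\mathbb Z^2$ and $N=n^2$.

A *pure phase* is a stationary GRF $\mu$ with trivial tail $\sigma$-field. For example, a unique GRF is a pure phase. For local $f$ and $f'$, the reverse martingale theorem gives

$$\mu\big(|E_Bf-\mu(f)|^2\big)\to0\ \ (B\uparrow\mathbb Z^2),\qquad \mu(ff'_w)\to\mu(f)\mu(f')\ \ (\|w\|\to\infty).\tag{2.2}$$

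Hence $\mu$ is ergodic, and $N^{-1}\sum_{i\in\Lambda_n}f_i\to\mu(f)$ almost surely [cf. Georgii (1988), Chapters 7 and 14].

### 2.2. The candidate models and the criterion.

As in [JS], the data on $\Lambda_n$ are extended periodically, and the log pseudo-likelihood

$$\ell_n(\theta)=\sum_{i\in\Lambda_n}\log p_i^\theta(X_i)$$

is computed from the extension.

Fix $R\ge0$ and a finite list of linear subspaces $\Theta_m\subseteq\mathbb R^{V(R)}$, of dimensions $k_m$. These may equate some couplings and set others to zero. A *candidate* is a pair $(m,A)$ with $A\subseteq V(R_n)\setminus V(R)$ and $|A|\le K_n$. Its index is

$$Q_n(m,A)=\sup\{\ell_n(\theta):\theta\in\Theta_m\oplus\mathbb R^A\}-\lambda_n(k_m+|A|),\tag{2.3}$$

and a candidate of largest index is selected. BIC is the choice $\lambda_n=\frac12\log N$. With $R_n\equiv R$ this is the procedure of [JS]. With $R=0$ it is subset selection among all displacements up to $R_n$. The following assumptions are in force throughout.

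**(A1)** (Identifiability) $\Pi U_2\Pi\ne0$ and $\Pi U_1\ne0$. A constant $U_1$ is also allowed if the coordinate $\theta_o$ is deleted everywhere.

**(A2)** (Growth) $R_n\ge\max(R,1)$ is nondecreasing, $R_n=o(n)$, and $\log R_n/\log n\to\gamma\in[0,1]$. Further, $K_n\to\infty$ and $K_n=o(n/\sqrt{\log n})$. Finally, $\lambda_n=O(n)$ and $\lambda_n/\log N\to c\in(0,\infty]$.

**(A3)** (True model) Among the $\Theta_m$ containing the restriction of $\theta^*$ to $V(R)$, exactly one, $\Theta_{m^*}$, has the least dimension. With $A^*=\operatorname{supp}\theta^*\setminus V(R)$, the pair $(m^*,A^*)$ is a candidate for all large $n$.

### 2.3. The constant of a pure phase.

Let $\mu$ be a pure phase. Put $\bar y_j=y_j-\mu(y_o)$ and

$$\Phi(z)=\mu(e_oe_z^\top),\qquad \Psi(w)=\mu(\bar y_o\bar y_w^\top),\qquad G=\Phi(o),\qquad \chi=\operatorname{tr}(GU_2GU_2).$$

Since $E_oe_o=0$, we have $\Phi(z)=0$ for $\|z\|>r$, and

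$$\mu(e_o\bar y_w^\top)=GU_2\,1_{\{w=o\}}.\tag{2.4}$$

By (A1), $\chi\ge p_*^2\operatorname{tr}(\Pi U_2\Pi U_2)>0$. With $\langle\cdot,\cdot\rangle$ the entrywise inner product of matrices, define

$$\alpha(w)=\sum_z\langle\Phi(z),\Psi(z+w)\rangle,\qquad \sigma(w)=\alpha(w)+\chi1_{\{w=o\}},\qquad \eta(w)=\langle G,\Psi(w)\rangle .$$

These functions are even, and they vanish at infinity by (2.2). For finitely supported $a:\mathbb Z^2\to\mathbb R$ let

$$\Sigma(a)=\sum_{w,w'}a_wa_{w'}\sigma(w-w'),\qquad H(a)=\sum_{w,w'}a_wa_{w'}\eta(w-w'),$$

and set

$$\kappa(\mu)=\sup_{a\ne0}\frac{\Sigma(a)}{|a|_0\,H(a)}.\tag{2.5}$$

To interpret (2.5), place a pattern $a$ of superfluous couplings far from the origin. Its score has variance about $2N\Sigma(a)$, the curvature of $\ell_n$ in its direction is about $2NH(a)$, and it costs $|a|_0$ parameters.

**Example 2.1.** If $\theta^*$ has no couplings, the pixels are independent. Then $\eta=\chi1_{\{o\}}$ and $\sigma=2\eta$, so $\kappa=2$.

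**Example 2.2.** For Ising models, $S=\{-1,1\}$, $U_1(s)=s$ and $U_2(s,s')=ss'$. Put $\hat X_i=X_i-E_iX_i$, $\varphi(z)=\mu(\hat X_o\hat X_z)$, $\varphi_0=\varphi(o)$ and $\psi(w)=\operatorname{Cov}(X_o,X_w)$. Then $e_i(s)=s\hat X_i/2$, and

$$\chi=\varphi_0^2,\qquad \alpha(w)=\sum_z\varphi(z)\psi(z+w),\qquad \eta(w)=\varphi_0\psi(w).$$

## 3. CONDITIONALLY CENTERED SUMS AND THE PSEUDO-LIKELIHOOD

In this section $P$ is an arbitrary GRF, and $\tau_n=\sqrt{N\log N}$. Sums over $i$ run over $\Lambda_n$. Functions are evaluated at the periodic extension of the data, so sites and the operators $E_B$ are read modulo $n$. Call $B\subset\Lambda_n$ *interior* if its distance from $\mathbb Z^2\setminus\Lambda_n$ exceeds $r$. For interior $B$, the operator $E_B$ is still a conditional expectation under $P$.

A *$b$-sum of length $M$* is a sum $W=\sum_\iota W_\iota$ of at most $M$ terms with the following structure. Each term has an interior set $B_\iota$ with $E_{B_\iota}W_\iota=0$. It depends only on the spins in a set $\bar B_\iota$ that contains all sites within distance $r$ of $B_\iota$. Moreover $|W_\iota|\le b$, $|\bar B_\iota|\le b$, and no site lies in more than $b$ of the $\bar B_\iota$.

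For any function $F$ of the data put

$$\Gamma(W,F)=\sum_\iota E_{B_\iota}(W_\iota F),\qquad\text{so that}\qquad E(WF)=E\,\Gamma(W,F).\tag{3.1}$$

Let $W'$ be another $b$-sum. Only pairs with $B_\iota\cap\bar B'_{\iota'}\neq\emptyset$ contribute to $\Gamma(W,W')$. Each contributes at most $b^2$ and depends only on the spins in $\bar B_\iota\cup\bar B'_{\iota'}$. Hence $|\Gamma(W,W')|\le b^4M$. For the same reason, changing one spin changes $W$ and $\Gamma(W,W')$ by amounts bounded in terms of $b$ alone.

**Lemma 3.1.** *(Gaussian comparison) Let $W=(W^1,\dots,W^q)$ consist of $b$-sums of length $M$. Let $\zeta\ge0$, $0<t\le1$ and $0<|\nu|\le1$. Put*

$$D=\max_{l,k}\big|\Gamma(W^l,W^k)-\zeta^21_{\{l=k\}}\big|,\qquad f(z)=\Big(\sum_{l=1}^qe^{tz_l}\Big)^\nu .$$

*If $\xi$ is standard normal in $\mathbb R^q$, then, with $C$ depending only on $b$,*

$$E\big[f(W)e^{-2|\nu|t^2D}\big]\le e^{CMt^3}\,Ef(\zeta\xi).$$

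*Proof.* With $\pi_l=e^{tz_l}/\sum_ke^{tz_k}$ we have

$$\partial_lf=\nu t\pi_lf,\qquad \partial_{lk}f=\nu t^2\pi_l\big[1_{\{l=k\}}+(\nu-1)\pi_k\big]f.$$

So $\sum_l|\partial_lf|\le tf$ and $\sum_{l,k}|\partial_{lk}f|\le3|\nu|t^2f$. Take $\xi$ independent of the data. For $0\le s\le1$ put

$$Y_s=\sqrt s\,W+\sqrt{1-s}\,\zeta\xi,\qquad h_s=e^{-2s|\nu|t^2D},\qquad F_l=h_s\,\partial_lf(Y_s),$$

and let $J(s)=E[h_sf(Y_s)]$. For $0<s<1$, (3.1) and Gaussian integration by parts give

$$J'(s)=\frac1{2\sqrt s}\sum_lE\,\Gamma(W^l,F_l)-\frac{\zeta^2}2\sum_lE[h_s\partial_{ll}f(Y_s)]-2|\nu|t^2E[Dh_sf(Y_s)].\tag{3.2}$$

Fix $\xi$, and let $x'$ differ from $x$ at no more than $b$ sites. Then $D$ and each $W^k$ change by $O(1)$. The first partial derivatives of $\log|\partial_lf|$ have absolute sum at most $3t$, and the second ones have absolute sum at most $4t^2$. Expanding $\log|F_l|$ and exponentiating, we get

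$$F_l(x')-F_l(x)=\sqrt s\,h_s\sum_k\partial_{lk}f(Y_s)\,[W^k(x')-W^k(x)]+O(st^2|F_l|).$$

Unmarked quantities are evaluated at $x$, and the implied constant depends only on $b$.

Multiply by $W^l_\iota(x')$, integrate $x'$ by $E_{B_\iota}$, and sum over $\iota$. Since $E_{B_\iota}W^l_\iota=0$, this yields

$$\Gamma(W^l,F_l)=\sqrt s\,h_s\sum_k\partial_{lk}f(Y_s)\,\Gamma(W^l,W^k)+O(Mst^2|F_l|).$$

Substitution in (3.2) gives

$$J'(s)\le\big(\tfrac32-2\big)|\nu|t^2E[Dh_sf(Y_s)]+CMt^3J(s)\le CMt^3J(s).$$

Hence $J(1)\le e^{CMt^3}J(0)$. □

The case $q=\nu=1$, $\zeta=0$ gives $Ee^{tW}\le e^{CMt^2}$ for $0<t\le1$. For $t>1$ the same bound follows from $|W|\le bM$. Therefore

$$P(|W|\ge z)\le2\exp\{-z^2/(C_bM)\}.\tag{3.3}$$

For each $n$, consider a family of polynomially many $b$-sums of length $M_n$, with $b$ fixed. By (3.3) and the Borel–Cantelli lemma, almost surely

$$\max|W|=O(\tau_n)\ \text{ if }M_n=O(N),\qquad \max|W|=o(\tau_n)\ \text{ if }M_n=o(N).\tag{3.4}$$

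In our applications the $B_\iota$ are translates of a fixed square. Only $O(n)=o(\tau_n)$ of them fail to be interior. The corresponding terms do not affect (3.4), and they will be discarded without comment.

**Lemma 3.2.** *Let $\zeta,\delta>0$ and $0<\gamma\le1$. There is $\epsilon>0$, depending only on these numbers, with the following property. If $W^1,\dots,W^q$ are $b$-sums of length $O(N)$, with $b$ fixed and $q=N^{\gamma+o(1)}$, then for large $n$ each of these events has probability at most $N^{-\epsilon}$:*

(a) *for some $l$, both $W^l>(\zeta\sqrt{2\gamma}+\delta)\tau_n$ and $|\Gamma(W^l,W^l)-\zeta^2N|\le\epsilon N$;*

(b) *$\max_lW^l<(\zeta\sqrt{2\gamma}-\delta)\tau_n$ and $\max_{l,k}|\Gamma(W^l,W^k)-\zeta^2N1_{\{l=k\}}|\le\epsilon N$.*

*Proof.* Use Lemma 3.1 with $\zeta\sqrt N$ in place of $\zeta$, and with $t=K\tau_n/N$ for a constant $K$. Note that $Nt^3\to0$.

(a) Put $z=\zeta\sqrt{2\gamma}+\delta$, $K=z/\zeta^2$ and $\nu=1$, and treat each $W^l$ separately. Markov's inequality bounds the probability by $N^{\gamma-z^2/(2\zeta^2)+2\epsilon K^2+o(1)}$. Since $z^2>2\gamma\zeta^2$, a small $\epsilon$ suffices.

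(b) Take $\nu<0$. We use the classical facts

$$E\max_l\xi_l\sim\sqrt{2\log q},\qquad E\exp\{-s(\max_l\xi_l-E\max_l\xi_l)\}\le e^{s^2/2}.$$

Since $e^{t\max_l z_l}\le\sum_le^{tz_l}\le qe^{t\max_l z_l}$, Markov's inequality bounds the probability by

$$N^{|\nu|\,[\gamma-K\delta+|\nu|K^2\zeta^2/2+2\epsilon K^2]+o(1)}.$$

Take $K=3/\delta$. Then take $|\nu|$ and $\epsilon<|\nu|$ so small that the bracket is at most $-1$. □

The scores at $\theta^*$ are

$$Z_o=\sum_ie_i^\top U_1,\qquad Z_v=Z_{-v}=\sum_ie_i^\top(y_{i+v}+y_{i-v}).$$

We write $Z_v(n)$ when the sample size matters. Put

$$Z(u)=\sum_{v\in\{o\}\cup V}u_vZ_v,\qquad I_n(u)=\sum_i|g_i^u|^2_{G_i},\qquad \Delta_n(u)=\ell_n(\theta^*+u)-\ell_n(\theta^*).$$

The function $\Delta_n$ is concave. Along the segment from $\theta^*$ to $\theta^*+u$ the local characteristics change by factors between $e^{-C|u|_1}$ and $e^{C|u|_1}$, and hence so do the variances under them. Taylor's formula gives

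$$Z(u)-\tfrac12e^{C|u|_1}I_n(u)\le\Delta_n(u)\le Z(u)-\tfrac12e^{-C|u|_1}I_n(u).\tag{3.5}$$

A bound $N^{-\epsilon}$ need not be summable in $n$, which is the obstacle to strong consistency noted in [JS]. It is, however, summable along $n_j=\lfloor e^{\sqrt j}\rfloor$, and $n_{j+1}/n_j\to1$. Let $n'$ denote the largest $n_j$ not exceeding $n$.

**Lemma 3.3.** *There is a constant $C_0$, depending only on the true potential, such that almost surely:*

(a) $\max_{\|v\|\le3R_n}|Z_v(n)-Z_v(n')|=o(\tau_n)$;

(b) $\sum_ie_i=o(\tau_n)$, *and* $Z_v=o(\tau_n)$ *for each fixed* $v$;

(c) $\max_{\|v\|\le3R_n}|Z_v|\le(C_0\sqrt\gamma+o(1))\tau_n$.

*Proof.* The terms of $Z_v(n)$ and $Z_v(n')$ agree at all sites farther than $3R_n+r$ from $\mathbb Z^2\setminus\Lambda_{n'}$. Each sum has $o(N)$ other terms, so (3.4) gives (a). The same argument applies to any fixed $v$ and to the coordinates of $\sum_ie_i$.

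By (3.3), for any $z>0$ each of these sums exceeds $z\tau_n$ in absolute value with probability at most $N^{-z^2/C_0^2+o(1)}$. This gives (b) along $(n_j)$. There are $N^{\gamma+o(1)}$ displacements with $\|v\|\le3R_{2n}$. So it also gives (c) along $(n_j)$, with $R_{2n}$ in place of $R_n$. Since $n\le2n'$ for large $n$, part (a) extends both statements to all $n$. □

We turn to the curvature. Let $B=\{0,\dots,L-1\}^2$. For $a\in\mathbb R^B$ define the local function

$$d^a=\sum_{w\in B}a_w(y_w-E_By_w).$$

For a parameter $u$, extended evenly to $\mathbb Z^2$, let $u^v=(u_{v+w})_{w\in B}$ be its *window* at $v$.

**Lemma 3.4.** *Fix $L$. Let $M$ be a local function whose values are nonnegative definite matrices. Let $\mathcal V$ be a set of $v\in\mathbb Z^2$ for which $B+v$ contains neither $o$ nor any site on which $M$ depends. Then almost surely, uniformly in $u\in\mathbb R^{V(R_n)}$,*

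$$\sum_i|g_i^u|_{M_i}^2\ge\frac1{(L+r)^2}\sum_{v\in\mathcal V}\sum_i\big|d_{i+v}^{u^v}\big|_{M_i}^2-O(\tau_n)|u|_1^2 .$$

*Proof.* Only $\|v\|\le R_n+2L=o(n)$ matters, so reduction modulo $n$ identifies no relevant displacements. Restrict $v$ to one residue class of $\mathcal V$ modulo $(L+r)\mathbb Z^2$. The squares $B+v$ are then more than $r$ apart. Put

$$D_{i,v}=d_{i+v}^{u^v}=g_i^u-E_{B+i+v}\,g_i^u .$$

Expanding $|g_i^u-\sum_vD_{i,v}|^2_{M_i}\ge0$ gives

$$|g_i^u|_{M_i}^2\ge\sum_v|D_{i,v}|_{M_i}^2+2\sum_vD_{i,v}^\top M_i\,E_{B+i+v}\,g_i^u-\sum_{v\ne v'}D_{i,v}^\top M_iD_{i,v'}.$$

In the last two sums, $D_{i,v}$ is annihilated by $E_{B+i+v}$, and the other factors do not depend on the spins in $B+i+v$. Sum over $i$ and expand in the coordinates of $u$. Each coefficient is then a $b$-sum of length $N$, with $b$ independent of $n$, and there are polynomially many coefficients. By (3.4) these terms total $O(\tau_n)|u|_1^2$. Averaging over the $(L+r)^2$ classes finishes the proof. □

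Let $\mathcal U_n=\{u\in\mathbb R^{V(R_n)}:0<|u|_0\le2K_n\}$. By (A2),

$$K_n\tau_n=o(N).\tag{3.6}$$

**Lemma 3.5.** *There is $c_0>0$, depending only on the true potential, such that almost surely, for all large $n$ and uniformly in $u\in\mathcal U_n$:*

(a) $I_n(u)\ge c_0N|u|_1^2/|u|_0$;

(b) *for each fixed $\delta>0$ there is $c_\delta>0$ with $\Delta_n(u)\le-c_\delta N/K_n$ whenever $|u|_1\ge\delta$;*

(c) $\Delta_n(u)\le(1+o(1))\,Z(u)^2/(2I_n(u))$.

*Proof.* (a) Lemma 3.4 with $L=1$, $M=\Pi$ and $\mathcal V=V$ gives

$$\sum_i|g_i^u|_\Pi^2\ge(1+r)^{-2}\sum_{v\in V}u_v^2\sum_i|U_2e_i|_\Pi^2-O(\tau_n)|u|_1^2 .$$

We have $E_i|U_2e_i|_\Pi^2\ge p_*\operatorname{tr}(\Pi U_2\Pi U_2)>0$. By (3.4), $\sum_i|U_2e_i|_\Pi^2$ is therefore eventually at least a constant times $N$. Put $s=\sum_{v\in V}|u_v|$. The Cauchy–Schwarz inequality gives

$$\sum_i|g_i^u|_\Pi^2\ge c'Ns^2/|u|_0-O(\tau_n)|u|_1^2 .$$

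We also have $|g_i^u|_\Pi\ge|u_o|\,|U_1|_\Pi-Cs$ for every $i$. Fix a small constant $\epsilon$. Use the first bound and (3.6) if $s\ge\epsilon|u|_1$, and the second bound otherwise. Since $G_i\ge p_*\Pi$, part (a) follows.

(b) For $|u|_1=\delta$, (3.5), Lemma 3.3(c) and part (a) give

$$\Delta_n(u)\le O(\tau_n)\delta-e^{-C\delta}c_0\delta^2N/(4K_n).$$

By (3.6) the second term dominates. Concavity along rays and $\Delta_n(0)=0$ extend the bound to $|u|_1\ge\delta$.

(c) For $|u|_1\le\delta$, (3.5) gives $\Delta_n(u)\le e^{C\delta}Z(u)^2/(2I_n(u))$. For $|u|_1\ge\delta$, we have $\Delta_n(u)<0$ by (b). Since $\delta$ is arbitrary, (c) follows. □

## 4. THE LARGEST SCORES IN A PURE PHASE AND THE CRITICAL PENALTY

**Definition 4.1.** The criterion (2.3) is *strongly consistent* under $P$ if, $P$-almost surely, $(m^*,A^*)$ is its only maximizer for all large $n$. It is *strongly inconsistent* if, $P$-almost surely, $(m^*,A^*)$ fails to be a maximizer for all large $n$.

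In the second case the probability of a correct choice tends to zero. Our main result is the following.

**Theorem 4.1.** *Assume* (A1)–(A3).

(i) *There is $\bar\kappa<\infty$, depending only on the true potential and on $R$, such that the criterion is strongly consistent under every GRF whenever $c>\gamma\bar\kappa$.*

(ii) *Let $\mu$ be a pure phase. Then $0<\kappa(\mu)<\infty$, and the criterion is strongly consistent under $\mu$ if $c>\gamma\kappa(\mu)$.*

(iii) *The criterion is strongly inconsistent under a pure phase $\mu$ if $c<\gamma\kappa(\mu)$.*

*In particular, in a pure phase BIC is strongly consistent for $\gamma<1/(2\kappa(\mu))$ and strongly inconsistent for $\gamma>1/(2\kappa(\mu))$.*

Part (i) needs only Section 3. In the next four lemmas we fix a pure phase $\mu$ and write $\kappa=\kappa(\mu)$. The first lemma reduces (2.5) to a single large square $B=\{0,\dots,L-1\}^2$. For $a\in\mathbb R^B$ put $H_B(a)=\mu(|d^a|_G^2)$.

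**Lemma 4.1.** (a) *For every $L$ and $a\in\mathbb R^B$,*

$$\Sigma(a)\ge2\chi|a|_2^2,\qquad H(a)\ge H_B(a)\ge(r+1)^{-2}\chi|a|_2^2 .$$

*Consequently $0<\kappa<\infty$.*

(b) *Let $\delta>0$. For all large $L$ there is $\omega:B\to(0,\infty)$ with $\sum_{w\in B}\omega(w)\le(1+\delta)\kappa L^2$ and*

$$\Sigma(a)\le H_B(a)\sum_{w\in\operatorname{supp}a}\omega(w)\qquad\text{for all }a\in\mathbb R^B .$$

*Proof.* (a) Let primes refer to an independent copy of the field, and put

$$F_i=\sum_wa_w\big(e_i^\top\bar y'_{i+w}-\bar y_i^\top e'_{i+w}\big).$$

This field is stationary and centered, and has finitely many nonzero covariances. Their sum is a limit of normalized variances, so it is nonnegative. By (2.4) the sum equals

$$2\sum_{w,w'}a_wa_{w'}\alpha(w-w')-2\chi|a|_2^2=2\Sigma(a)-4\chi|a|_2^2 .$$

This proves the first inequality.

Put $\bar y^a=\sum_wa_w\bar y_w$. Then $H(a)=\mu(|\bar y^a|_G^2)$ and $d^a=\bar y^a-E_B\bar y^a$, so

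$$H(a)=H_B(a)+\mu\big(|E_B\bar y^a|_G^2\big).\tag{4.1}$$

Some residue class modulo $(r+1)\mathbb Z^2$ meets $B$ in a set $B'$ with $\sum_{w\in B'}a_w^2\ge(r+1)^{-2}|a|_2^2$. The spins in $B'$ are independent given the others, and conditioning on more spins decreases the mean conditional variance. Hence

$$H_B(a)\ge\sum_{w\in B'}a_w^2\,\mu\big(|U_2e_w|_G^2\big)=\chi\sum_{w\in B'}a_w^2 .$$

Finally, $\Sigma(a)\le\max|\sigma|\,|a|_0|a|_2^2$. Thus

$$\Sigma(a)\le C_1|a|_0H_B(a),\tag{4.2}$$

with $C_1$ independent of $L$. Every finitely supported $a$ can be translated into some $B$, so $0<\kappa\le C_1$.

(b) Since $\sigma$ vanishes at infinity, for each $\epsilon>0$ we have $\Sigma(a)\le(C_\epsilon+\epsilon|a|_0)|a|_2^2$. By (a) there is therefore $k_1$, independent of $L$, such that $\Sigma(a)\le\kappa|a|_0H_B(a)$ whenever $|a|_0>k_1$.

Let $\partial B$ consist of the sites of $B$ within distance $\sqrt L$ of its complement. Suppose that $|a|_0\le k_1$ and that the support of $a$ avoids $\partial B$. By (2.2), the last term of (4.1) is at most $\epsilon_L|a|_1^2\le\epsilon_Lk_1|a|_2^2$, where $\epsilon_L\to0$. So for large $L$,

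$$\Sigma(a)\le\kappa|a|_0H(a)\le(1+\delta/2)\kappa|a|_0H_B(a).$$

In the remaining case, (4.2) gives $\Sigma(a)\le C_1k_1H_B(a)$. Since $|\partial B|=o(L^2)$, we may take $\omega=(1+\delta/2)\kappa+C_1k_11_{\partial B}$. □

The next lemma takes the place of a mixing rate.

**Lemma 4.2.** *Let $f,f',f''$ be local and let $\epsilon>0$. There is $\rho$ such that $\mu$-almost surely, for all large $n$ and all $v,v'$ with $\rho\le\|v\|,\|v'\|\le n/4$,*

$$\Big|\frac1N\sum_if_i\,f'_{i+v}\,f''_{i+v'}-\mu(f)\,\mu(f'_vf''_{v'})\Big|\le\epsilon .$$

*Proof.* We may assume that the three functions are bounded by one. By (2.2), choose a square $B'$ with $\mu|E_{B'}f-\mu(f)|<\epsilon/5$. For large $\rho$, the second and third factors do not depend on the spins in $B'+i$. By (3.4), replacing $f$ by $E_{B'}f$ changes the average by $O(\tau_n/N)$, uniformly in $v,v'$.

Replacing $E_{B'}f$ by $\mu(f)$ changes it by at most $N^{-1}\sum_i|(E_{B'}f)_i-\mu(f)|$. This bound does not involve $v$ or $v'$. By the ergodic theorem it is eventually below $\epsilon/5$.

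It remains to treat $N^{-1}\sum_if'_if''_{i+w}$, where $w=v'-v$. If $\|w\|$ exceeds a large constant, the same replacement and the ergodic theorem put this average within $2\epsilon/5$ of $\mu(f')\mu(f'')$. By (2.2), that product is within $\epsilon/5$ of $\mu(f'f''_w)$. The finitely many other $w$ are covered directly by the ergodic theorem. □

For finitely supported $a$ put $Z(a,v)=\sum_wa_wZ_{v+w}$.

**Lemma 4.3.** *(Largest scores) Let $\gamma>0$ and $0<\delta<1$.*

(a) *For each $L$ there is $\rho$ such that $\mu$-almost surely, for all large $n$,*

$$Z(a,v)^2\le4(1+\delta)\gamma\,\Sigma(a)\,\tau_n^2\qquad\text{for all }a\in\mathbb R^B,\ \rho\le\|v\|\le2R_n .$$

(b) *Fix $a\ne0$ and put $\varrho=R_{n'}/10$. Then $\mu$-almost surely, for all large $n$, there are $v_n^+\in[\varrho,2\varrho]^2$ and $v_n^-\in[3\varrho,4\varrho]^2$ with*

$$\pm Z(a,v_n^\pm)\ge2(1-\delta)\sqrt{\gamma\Sigma(a)}\;\tau_n .$$

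*Proof.* Let $T_v=\sum e_i^\top\bar y_{i+v}$, summed over the interior sites. This is a $b$-sum with $B_i=\{i\}$. Put

$$W(a,v)=\sum_wa_w(T_{v+w}+T_{-v-w}).$$

By Lemma 3.3(b), $Z(a,v)=W(a,v)+o(\tau_n)$ uniformly in $v$.

We compute $\Gamma(T_v,T_{v'})$ for $2r<\|v\|,\|v'\|\le n/4$. The term $e_j^\top\bar y_{j+v'}$ depends on the spin at $i$ only if $j$ is within distance $r$ of $i$, or if $j=i-v'$. Since $E_i(e_i\bar y_i^\top)=G_iU_2$,

$$\Gamma(T_v,T_{v'})=\sum_i\Big[\sum_{\|z\|\le r}\bar y_{i+v}^\top E_i(e_ie_{i+z}^\top)\,\bar y_{i+z+v'}+\bar y_{i+v}^\top G_iU_2\,e_{i-v'}\Big]+O(n).$$

By Lemma 4.2 and (2.4), $\Gamma(T_v,T_{v'})/N$ is approximated by $\alpha(v'-v)+\chi1_{\{v+v'=o\}}$. Now use bilinearity. For fixed $a$ and each $\epsilon>0$ there is $\rho$ such that almost surely, for large $n$ and $\rho\le\|v\|,\|v'\|\le n/5$,

$$\Big|\frac{\Gamma(W(a,v),W(a,v'))}N-2\sum_{w,w'}a_wa_{w'}\big[\sigma(v+w-v'-w')+\sigma(v+w+v'+w')\big]\Big|\le\epsilon.\tag{4.3}$$

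For $v=v'$, the subtracted expression tends to $2\Sigma(a)$ as $\|v\|\to\infty$. It tends to zero when both $\|v-v'\|$ and $\|v+v'\|$ tend to infinity.

(a) First fix $a\ne0$. Apply Lemma 3.2(a), with $\zeta^2=2\Sigma(a)$, to the sums $\pm W(a,v)$ with $\rho\le\|v\|\le2R_{2n}$. The number $\epsilon$ in that lemma does not depend on $\rho$. By (4.3) we can thus choose $\rho$ so that its condition on $\Gamma$ eventually holds for all these sums. The Borel–Cantelli lemma gives the bound along $(n_j)$, and Lemma 3.3(a) extends it to all $n$.

To cover all $a\in\mathbb R^B$ at once, apply this with $\delta/2$ to a fine finite net of the unit sphere. Lemma 3.3(c) and $\Sigma(a)\ge2\chi|a|_2^2$ control the approximation error.

(b) For $n=n_j$, take in each of the two squares a grid of mesh $\lceil\log n\rceil$. Each grid has $N^{\gamma+o(1)}$ points. By (4.3), on either grid,

$$\Gamma(W(a,v),W(a,v'))=2N\Sigma(a)1_{\{v=v'\}}+o(N)$$

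uniformly and almost surely. Apply Lemma 3.2(b) to $W(a,v)$ on the first grid and to $-W(a,v)$ on the second. Conclude again by the Borel–Cantelli lemma and Lemma 3.3(a). □

We now pass from one window to all candidates.

**Lemma 4.4.** *Let $\gamma>0$. Then $\mu$-almost surely*

$$\frac{Z(u)^2}{2I_n(u)}\le(\gamma\kappa+o(1))\,j\log N,$$

*uniformly over $j\ge1$ and over $u\in\mathcal U_n$ having at most $j$ nonzero coordinates outside $V(R)\cup A^*$.*

*Proof.* Fix $\delta\in(0,1)$. Take $L$ and $\omega$ from Lemma 4.1(b), with $(L+r)^2\le(1+\delta)L^2$. Take $\rho$ as in Lemma 4.3(a), and so large that $B+v$ is farther than $\max(r,R)$ from $o$ whenever $\|v\|\ge\rho$. By Lemmas 4.2 and 4.1(a), after increasing $\rho$ we also have, eventually,

$$\sum_i|d_{i+v}^a|_{G_i}^2\ge(1-\delta)NH_B(a)\qquad(a\in\mathbb R^B,\ \rho\le\|v\|\le2R_n).$$

Sums over $v$ below run over all $v\in\mathbb Z^2$ with $\|v\|\ge\rho$. Windows with $\|v\|>2R_n$ vanish for large $n$.

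Apply Lemma 3.4 with $M_i=G_i$. Its error term is $o(I_n(u))$ by Lemma 3.5(a) and (3.6). Hence

$$\sum_vH_B(u^v)\le(1+o(1))\,\frac{1+\delta}{1-\delta}\,\frac{L^2I_n(u)}N.\tag{4.4}$$

Outside a fixed finite set, each displacement lies in exactly $L^2$ of the windows, and so does its negative. By Lemma 3.3(b), therefore,

$$Z(u)=\frac1{2L^2}\sum_vZ(u^v,v)+o(\tau_n)|u|_1.\tag{4.5}$$

Since $|u|_0=O(j)$, Lemma 3.5(a) shows that the last term is $o\big((jI_n(u)\log N)^{1/2}\big)$.

Put $\omega_v=\sum_{w\in\operatorname{supp}u^v}\omega(w)$. The windows meet at most $2j$ nonzero entries of the even extension of $u$. Each such entry occupies each position $w\in B$ in at most one window. So

$$\sum_v\omega_v\le2j(1+\delta)\kappa L^2.\tag{4.6}$$

Lemma 4.3(a), Lemma 4.1(b) and the Cauchy–Schwarz inequality give

$$\Big(\frac1{2L^2}\sum_vZ(u^v,v)\Big)^2\le\frac{(1+\delta)\gamma\tau_n^2}{L^4}\Big(\sum_v\omega_v\Big)\Big(\sum_vH_B(u^v)\Big).$$

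By (4.4) and (4.6), the right side is at most

$$(1+o(1))\,\frac{(1+\delta)^3}{1-\delta}\;2\gamma\kappa\,j\,I_n(u)\log N .$$

Insert this in (4.5), and let $\delta\downarrow0$ along a sequence. □

*Proof of Theorem 4.1.* All statements below hold almost surely for large $n$. Put $Q_n^*=Q_n(m^*,A^*)$ and $k^*=k_{m^*}+|A^*|$. Then $Q_n^*\ge\ell_n(\theta^*)-\lambda_nk^*$. Every $\theta\ne\theta^*$ in a candidate space has $\theta-\theta^*\in\mathcal U_n$. As in [JS], the wrong candidates $(m,A)$ are of two kinds.

*Case 1: $\theta^*\notin\Theta_m\oplus\mathbb R^A$.* Either $\Theta_m$ misses the restriction of $\theta^*$, or $A$ misses a point of $A^*$. So the $|\cdot|_1$-distance from $\theta^*$ to the candidate space is at least a fixed $\delta>0$. By Lemma 3.5(b) and (A2),

$$Q_n(m,A)-Q_n^*\le-c_\delta N/K_n+\lambda_nk^*<0$$

for all such candidates, under any GRF.

*Case 2: $\theta^*\in\Theta_m\oplus\mathbb R^A$.* By (A3), the excess dimension $j=k_m+|A|-k^*$ is at least one, and $|A\setminus A^*|\le j$. By Lemma 3.5(c),

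$$Q_n(m,A)-Q_n^*\le(1+o(1))\sup_{0\ne u\in\mathbb R^{V(R)\cup A}}\frac{Z(u)^2}{2I_n(u)}-j\lambda_n.\tag{4.7}$$

Here $|u|_0\le k_0j$, where $k_0=|V(R)|+|A^*|+1$. Under any GRF, Lemmas 3.3(c) and 3.5(a) bound the supremum by $(\gamma\bar\kappa+o(1))j\log N$, with $\bar\kappa=k_0C_0^2/(2c_0)$. This proves (i), and also (ii) when $\gamma=0$. For $\gamma>0$, part (ii) follows from (4.7) and Lemma 4.4. The bounds on $\kappa$ are in Lemma 4.1(a).

For (iii), note that $\gamma>0$. Choose $a$ and $\delta\in(0,1)$ such that

$$(1-\delta)^2\gamma\,\Sigma(a)/H(a)>c\,|a|_0.\tag{4.8}$$

Take $v_n^\pm$ from Lemma 4.3(b). Let $u$ equal $\pm a_w$ at $v_n^\pm+w$, and zero elsewhere. Its support consists of $2|a|_0$ points of $V(R_n)$ outside $V(R)\cup A^*$. Hence $(m^*,A^*\cup\operatorname{supp}u)$ is a candidate.

The coordinates of $u$ sum to zero, so $g_i^u=\sum_{v\in V}u_v(\bar y_{i+v}+\bar y_{i-v})$. This involves four copies of the pattern $a$, up to sign and reflection. Their distances from $o$ and from each other tend to infinity. By Lemma 4.2, and because $\eta$ vanishes at infinity,

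$$I_n(u)=(4H(a)+o(1))N.$$

Moreover $Z(u)\ge4(1-\delta)\sqrt{\gamma\Sigma(a)}\,\tau_n$. The number $t=Z(u)/I_n(u)$ tends to zero by Lemma 3.3(c). The lower bound in (3.5) then gives

$$\Delta_n(tu)\ge(1-o(1))\frac{Z(u)^2}{2I_n(u)}\ge(2-o(1))(1-\delta)^2\,\frac{\gamma\Sigma(a)}{H(a)}\log N .$$

The additional penalty is $(2c|a|_0+o(1))\log N$. By Lemmas 3.3(b) and 3.5, the supremum of $\ell_n$ over the true model is $\ell_n(\theta^*)+o(\log N)$. So (4.8) yields $Q_n(m^*,A^*\cup\operatorname{supp}u)>Q_n^*$. □

**Remark.** The conclusions are almost sure statements, so they pass to mixtures of pure phases component by component. Part (i) can also be used without knowing any constant. BIC is strongly consistent under every GRF when $R_n=n^{o(1)}$, and the penalty $\lambda_n=\log N\,\log\log N$ is strongly consistent under every GRF for all ranges allowed by (A2).

**Corollary 4.1.** *Consider the Ising models of Example 2.2, under* (A2) *and* (A3).

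(a) *If all true couplings are nonnegative, then $\kappa(\mu)\le2$ for every pure phase, whatever the external field. Hence BIC is strongly consistent in all these phases when $\gamma<1/4$, and the exponent $1/4$ cannot be increased.*

(b) *For the nearest-neighbor model with coupling $\beta\ge0$ and zero field, there is $\gamma^*(\beta)\in[1/4,9/10]$ such that, under every GRF, BIC is strongly consistent for $\gamma<\gamma^*(\beta)$ and strongly inconsistent for $\gamma>\gamma^*(\beta)$. Moreover $\gamma^*(\beta)\to1/4$ as $\beta\to0$ and as $\beta\to\infty$.*

*Proof.* (a) For $z\ne o$, $\hat X_z$ is nonincreasing in $X_o$, so $\varphi(z)\le0$. The sum $\sum_z\varphi(z)$ is a limit of normalized variances and is thus nonnegative. Hence $\sum_z|\varphi(z)|\le2\varphi_0$.

A pure phase is a limit of finite-volume Gibbs distributions with fixed boundary conditions [Georgii (1988), Theorem 7.12]. By Fortuin, Kasteleyn and Ginibre (1971), increasing functions are nonnegatively correlated under these distributions. So $\psi\ge0$. Since also $\varphi_0\le\psi(o)$,

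$$\sigma(o)\le\varphi_0\psi(o)+\varphi_0^2\le2\eta(o).$$

This settles $|a|_0=1$ in (2.5).

For general $a$, put $X^a=\sum_wa_wX_w$ and $\hat X^a=\sum_wa_w\hat X_w$. Then

$$\operatorname{Cov}(\hat X^a,X^a)=\varphi_0|a|_2^2,\qquad \operatorname{Var}\hat X^a\le2\varphi_0|a|_2^2 .$$

The Cauchy–Schwarz inequality gives $\varphi_0|a|_2^2\le2\operatorname{Var}X^a$. Therefore

$$\Sigma(a)=\sum_z\varphi(z)\operatorname{Cov}(X^a,X_z^a)+\varphi_0^2|a|_2^2\le4\varphi_0\operatorname{Var}X^a=4H(a).$$

This settles $|a|_0\ge2$. Example 2.1 shows that the bound 2 is attained.

(b) By Aizenman (1980) and Higuchi (1981), every GRF is a mixture of the plus and minus phases. These are pure phases, invariant under lattice rotations, and by spin reversal they have the same $\kappa$. Put $\gamma^*=1/(2\kappa)$. In view of (a), it remains to bound $\kappa$ from below.

Let $Y$ be the mean of the four neighbors of $o$, so that $E_oX_o=\tanh4\beta Y$. Use $\Sigma(a)\ge2\varphi_0^2|a|_2^2$ twice: with $a$ supported at one site, and with $a$ equal to $1$ and $-1$ at two adjacent sites. This gives

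$$\kappa\ge\frac{2\varphi_0}{\psi(o)}\ge\frac{2}{\psi(o)\cosh^24\beta},\qquad \kappa\ge\frac{\mu(1-\tanh^24\beta Y)}{\mu(1-Y\tanh4\beta Y)}.\tag{4.9}$$

Put $s=\sinh2\beta$. If $s^2\le2$, then $t=\tanh2\beta\le\sqrt{2/3}$. The ratio of the two integrands in the second bound is at least 1 for $|Y|\in\{0,1\}$. For $|Y|=1/2$ it equals $(1-t^2)/(1-t/2)$, which is at least $5/9$. So $\kappa\ge5/9$.

If $s^2\ge2$, the spontaneous magnetization is $(1-s^{-4})^{1/8}$ by the Onsager–Yang formula [cf. Benettin et al. (1973)]. Hence

$$\psi(o)=1-(1-s^{-4})^{1/4}\le s^{-4}/3.$$

Also $\cosh4\beta=1+2s^2\le5s^2/2$. The first bound in (4.9) then gives $\kappa\ge24/25$. That same bound tends to 2 as $\beta\to0$ and as $\beta\to\infty$. □

## 5. CONCLUDING REMARKS

In regression with $N$ independent observations and $N^\gamma$ candidate variables, the conditions of Chen and Chen (2008) and Barber and Drton (2015) admit the ordinary BIC for $\gamma<1/2$. Theorem 4.1 shows that this exponent does not carry over to pair-potentials. Even for independent pixels the critical exponent is $1/4$, because each pair enters two conditional distributions. Under dependence it is $1/(2\kappa(\mu))$.

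Some questions are not settled here. We do not treat the boundary case $c=\gamma\kappa(\mu)$. For a GRF that is not a mixture of pure phases, we prove only the sufficient condition (i). The bound $K_n=o(n/\sqrt{\log n})$ excludes some candidates when $\gamma\ge1/2$. Part (iii) remains true without it, since the winning competitor has bounded dimension, but we do not know whether (i) and (ii) do. Finally, the true potential is fixed and of finite range, so the questions of [JS] about AIC and about several textures remain open.

## REFERENCES

(1) Aizenman, M. (1980). Translation invariance and instability of phase coexistence in the two dimensional Ising system. *Comm. Math. Phys.* **73**, 83-94.

(2) Barber, R. F. and Drton, M. (2015). High-dimensional Ising model selection with Bayesian information criteria. *Electron. J. Stat.* **9**, 567-607.

(3) Benettin, G., Gallavotti, G., Jona-Lasinio, G. and Stella, A. L. (1973). On the Onsager-Yang value of the spontaneous magnetization. *Comm. Math. Phys.* **30**, 45-54.

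(4) Besag, J. (1975). Statistical analysis of non-lattice data. *The Statistician* **24**, 179-195.

(5) Chatterjee, S. (2005). An error bound in the Sudakov-Fernique inequality. arXiv:math/0510424.

(6) Chatterjee, S. (2007). Stein's method for concentration inequalities. *Probab. Theory Related Fields* **138**, 305-321.

(7) Chen, J. and Chen, Z. (2008). Extended Bayesian information criteria for model selection with large model spaces. *Biometrika* **95**, 759-771.

(8) Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Stat.* **41**, 2786-2819.

(9) Comets, F. and Janžura, M. (1998). A central limit theorem for conditionally centred random fields with an application to Markov fields. *J. Appl. Probab.* **35**, 608-621.

(10) Csiszár, I. and Talata, Zs. (2006). Consistent estimation of the basic neighborhood of Markov random fields. *Ann. Stat.* **34**, 123-145.

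(11) Dagan, Y., Daskalakis, C., Dikkala, N. and Kandiros, A. V. (2021). Learning Ising models from one or multiple samples. *Proc. 53rd ACM Symposium on Theory of Computing*; arXiv:2004.09370.

(12) Deb, N. (2025). Pivotal CLTs for pseudolikelihood via conditional centering in dependent random fields. arXiv:2510.04972.

(13) Fortuin, C. M., Kasteleyn, P. W. and Ginibre, J. (1971). Correlation inequalities on some partially ordered sets. *Comm. Math. Phys.* **22**, 89-103.

(14) Geman, S. and Graffigne, C. (1986). Markov random field image models and their applications to computer vision. *Proceedings of the International Congress of Mathematicians*, AMS, Providence, RI.

(15) Georgii, H. O. (1988). *Gibbs Measures and Phase Transitions.* Walter de Gruyter, Berlin-New York.

(16) Gimel'farb, G. L. (1996). Texture modeling by multiple pairwise pixel interactions. *IEEE Trans. PAMI* **18**, 1110-1114.

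(17) Higuchi, Y. (1981). On the absence of non-translation invariant Gibbs states for the two-dimensional Ising model. *Random Fields (Esztergom, 1979)*, North-Holland, Amsterdam, 517-534.

(18) [JS] Ji, C. and Seymour, L. On the selection of Markov random field texture models. Manuscript, Dept. of Statistics, Univ. of North Carolina, Chapel Hill.

(19) Ji, C. and Seymour, L. (1996). A consistent model selection procedure for Markov random fields based on penalized pseudolikelihood. *Ann. Appl. Probab.* **6**, 423-443.

(20) Schwarz, G. (1978). Estimating the dimension of a model. *Ann. Stat.* **6**, 461-464.
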